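# Chasing Convex Functions with Inertia: The Optimal Competitive Ratio for Every Gradient Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex function chasing, a learner pays for its losses and for the distance it travels, and is compared with the best trajectory in hindsight. For $L$-smooth losses with condition number $\kappa$, the optimal dimension-free competitive ratio is known to be of order $\kappa^{1/3}$ when each loss is revealed in full. We determine the optimal ratio when the learner can evaluate only $N$ gradients per round. On domains of diameter $D$, and for $\kappa\ge2$, it equals

$$\kappa^{1/3}+\min\Big\{\frac{\sqrt\kappa}{N},\Big(\frac{\kappa LD}{N^2}\Big)^{1/3}\Big\}+\frac{LD}{N^2}\,e^{-\Theta(N/\sqrt\kappa)}$$

up to absolute constants. If the gradients arrive only after the learner has moved, the last term becomes $LD$. In that case, $\Theta(\kappa^{1/6})$ gradients per round are necessary and sufficient to match an unlimited budget for all $D$. The upper bounds come from an inertial scheme that is stopped early and analyzed through the square root of its Lyapunov function. The lower bounds hold for randomized learners with unlimited memory.

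**Keywords:** Smoothed online learning, Convex function chasing, Competitive ratio, Oracle complexity, Momentum, Lyapunov analysis, Early stopping

## 1. Introduction

### 1.1 Motivation

Many online learning tasks charge the learner for changing its decision. In the standard model, the learner starts at $x_0$, faces convex losses $f_1,\dots,f_T$, and pays

$$\mathrm{cost}(x)=\sum_{t=1}^T\Big(f_t(x_t)+\|x_t-x_{t-1}\|\Big).\tag{1}$$

This problem is called convex function chasing, or smoothed online convex optimization. Performance is measured by the competitive ratio, the worst-case ratio between (1) and the cost of the best trajectory in hindsight.

For general convex losses this ratio grows with the dimension. Argue, Gupta and Guruganesh [2] showed that a bound $\kappa$ on the condition number removes this dependence, and He, Yang, Jiang and Zhang [12] recently reached the optimal order $\kappa^{1/3}$. These results give the learner the whole function $f_t$. In learning applications, a loss is usually accessed through a few gradient evaluations. Senapati and Vaze [15] raised this objection and analyzed a gradient-based learner. It uses order $\kappa$ gradients per round, and its guarantee is at least linear in $\kappa$ and can grow with $T$. This leaves a basic question open: *what competitive ratio can be achieved with $N$ gradients per round?*

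Inertia is the natural way to save gradients, but an inertial method may travel far, and here travel is charged. Travel must also be controlled in the analysis of inertial network training by Buskulic, Fadili and Quéau [6]. They bound the distance covered by the parameters by the decrease of the *square root* of an inertial Lyapunov function. We use a similar square root for a moving target, where it turns the energy dissipated by inertia into a quantity that can be charged to the comparator's cost.

### 1.2 Problem statement

Fix $0<\mu\le L$ and $D>0$, and let $\kappa=L/\mu$. We make two assumptions.

> **(A1)** The domain $K\subset\mathbb R^d$ is closed and convex, contains $x_0$, and has diameter at most $D$.
>
> **(A2)** Each loss $f_t:\mathbb R^d\to[0,\infty)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

The minimizers of the losses may lie outside $K$. We write $\mathrm{OPT}$ for the minimum of $\mathrm{cost}(y)$ over $y_1,\dots,y_T\in K$, with $y_0=x_0$.

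**Definition 1.** A *learner with budget $N$* knows $K,x_0,\mu,L$ and $D$. In round $t$ it chooses $N$ query points $q\in K$, one at a time, and receives $(f_t(q),\nabla f_t(q))$ after each. It also chooses an action $x_t\in K$. Every choice is a measurable function of a random seed and of all earlier answers. In the *immediate* model, $x_t$ is chosen after the queries of round $t$. In the *delayed* model, it is chosen before them.

Only queries are counted, so arithmetic and projections onto $K$ are free. A learner is $C$-competitive if $\mathbb E\,\mathrm{cost}(x)\le C\cdot\mathrm{OPT}$ on every finite sequence of losses that satisfies (A2) and is fixed in advance.

Let $\mathrm{CR}_N$ be the infimum of the $C$ for which a $C$-competitive learner exists in the immediate model, for every $d$, $K$ and $x_0$ satisfying (A1). Define $\mathrm{CR}^{\rm del}_N$ in the same way for the delayed model. Clearly $\mathrm{CR}_N\le \mathrm{CR}^{\rm del}_N$.

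### 1.3 General notations

Norms are Euclidean, $\Pi_K$ is the projection onto $K$, and $a_+=\max(a,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We set

$$\Gamma_N=\kappa^{1/3}+\min\Big\{\frac{\sqrt\kappa}{N},\Big(\frac{\kappa LD}{N^2}\Big)^{1/3}\Big\}.$$

For a loss satisfying (A2), the descent lemma and $f(x-\nabla f(x)/L)\ge0$ give

$$\|\nabla f(x)\|^2\le 2Lf(x).\tag{2}$$

### 1.4 Contributions

We answer the question above in both models. For all $N\ge1$, $\kappa\ge 2$ and $L,D>0$, we prove

$$\Gamma_N+\frac{LD}{N^2}e^{-8N/\sqrt\kappa}\ \lesssim\ \mathrm{CR}_N\ \lesssim\ \Gamma_N+\frac{LD}{N^2}e^{-N/(8\sqrt\kappa)},\qquad \mathrm{CR}^{\rm del}_N\asymp\Gamma_N+LD .$$

These bounds determine, up to a constant factor, the budget needed to reach a target ratio. It can be far smaller than the $\sqrt\kappa$ gradients needed to locate the minimizer of a single loss. For example, when $\kappa^{1/3}\le LD\le\kappa^{2/3}$, the full-information ratio $O(\kappa^{1/3})$ takes $\Theta(\kappa^{1/6})$ gradients per round in the immediate model. Our learner is deterministic for $N\ge2$. All proofs are self-contained.

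## 2. Prior Work

**Chasing with Full Information.** The problem goes back to Friedman and Linial [9]. Without conditioning, ratios linear in $d$ are achievable [3, 14], and a linear lower bound was recently given in [8]. Dimension-free guarantees began with Online Balanced Descent [7]. For condition number $\kappa$, the bounds $O(\sqrt\kappa)$ and $\Omega(\kappa^{1/3})$ were proved in [2]. The gap was closed in [12], for the larger class of smooth convex functions with quadratic growth. The term $\kappa^{1/3}$ in our formula is therefore known, and our contribution is the dependence on $N$.

We borrow two devices from this literature. The first is to balance the loss against the movement [5, 7]. The second is to add a short step toward the minimizer [11]. Our learner cannot afford to compute that minimizer and has to find a substitute.

**Online Learning with Several Gradients per Round.** Zhang et al. [19] used repeated gradient steps to improve dynamic regret. Senapati and Vaze [15] studied competitive ratios in the delayed model, with the number of gradients left free. For the cost (1), their learner takes $\Theta(\kappa)$ steps per round. Its ratio depends on the instance and contains the terms $8\kappa$ and $LP_T$, where $P_T$ is the path length of the minimizers. They also give instances on which this kind of dependence is necessary. To our knowledge, no earlier work determines the ratio for (1) as a function of $N$, in either model.

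**Inertia and Length Estimates.** Inertial dynamics with Hessian-driven damping were introduced in [1], and their relation to Nesterov's method is developed in [4, 16]. In [6], an energy for these dynamics is combined with gradient domination to bound the length of the trajectory, in the tradition of Łojasiewicz, and early stopping is used to avoid overfitting. Like that work, we take the square root of an energy, but we use none of its theorems. Our inner scheme and its energy inequality are those of the similar-triangles method [10]. Moving toward a half-space certified by an inexact proximal step is an idea from [17].

**Oracle Lower Bounds.** We build on Nesterov's chain [13], and on the flat regions and random rotations that Woodworth and Srebro [18] use against randomized algorithms. A single chain hides its minimizer for about $\sqrt\kappa/N$ rounds. We construct a sequence of chains that hides one common minimizer for about $\kappa/N^2$ rounds while forcing the learner to keep moving.

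## 3. Upper Bounds

### 3.1 Algorithm and Well-Posedness

**The inertial run.** Let $f$ satisfy (A2), let $u\in K$, and let $n\ge1$. Set $A_0=0$, $p_0=z_0=u$ and $F_0=f(u)$. For $k=1,\dots,n$, let $a_k>0$ solve

$$La_k^2=(A_{k-1}+a_k)(1+\mu A_{k-1}),$$

put $A_k=A_{k-1}+a_k$, and compute

$$
\begin{aligned}
q_k&=\frac{A_{k-1}p_{k-1}+a_kz_{k-1}}{A_k},\\
z_k&=\Pi_K\Big(\frac{(1+\mu A_{k-1})z_{k-1}+a_k(\mu q_k-\nabla f(q_k))}{1+\mu A_k}\Big),\\
p_k&=\frac{A_{k-1}p_{k-1}+a_kz_k}{A_k},\\
F_k&=f(q_k)+\langle\nabla f(q_k),p_k-q_k\rangle+\tfrac L2\|p_k-q_k\|^2 .
\end{aligned}\tag{3}
$$

This takes $n$ queries, all in $K$. Note that $A_1=1/L$ and $F_k\ge f(p_k)\ge0$.

We extend the run to real times $s\in[0,n]$ without further queries. For $s\in[0,1]$ we shorten the first step:

$$A(s)=\frac sL,\qquad z(s)=p(s)=\Pi_K\Big(u-\frac{A(s)}{1+\mu A(s)}\nabla f(u)\Big),$$

$$F(s)=f(u)+\langle\nabla f(u),z(s)-u\rangle+\tfrac L2\|z(s)-u\|^2 .$$

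On $[k-1,k]$ with $k\ge2$, we interpolate the four quantities $A$, $z$, $Ap$ and $AF$ affinely. Finally, let

$$M(s)=\max_{s'\le s}\|z(s')-u\|.$$

**Proposition 1.** *The maps $A,z,p,F,M$ are continuous on $[0,n]$. For every $y\in K$ and $s\in[0,n]$, the following hold.*

*(i) The energy $V_k=A_k(F_k-f(y))+\frac{1+\mu A_k}{2}\|z_k-y\|^2$ is nonincreasing in $k$.*

*(ii) We have $z(s),p(s)\in K$, $f(p(s))\le F(s)$, and*

$$\|z(s)-y\|^2\le\|u-y\|^2-2A(s)\big(F(s)-f(y)\big).\tag{4}$$

*(iii) $\|p(s)-u\|\le7M(s)$.*

*(iv) $A_n\ge \frac{n^2}{16L}e^{(n-1)/(4\sqrt\kappa)}$.*

*Proof.* Continuity is clear from the construction.

(i) Let $l$ be the linearization of $f$ at $q_k$. The point $z_k$ minimizes over $K$ the $(1+\mu A_k)$-strongly convex function

$$\Psi(z)=a_k\Big(l(z)+\tfrac\mu2\|z-q_k\|^2\Big)+\tfrac{1+\mu A_{k-1}}2\|z-z_{k-1}\|^2 .$$

Since $p_k-q_k=\frac{a_k}{A_k}(z_k-z_{k-1})$, the choice of $a_k$ gives

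$$A_kF_k\le A_{k-1}l(p_{k-1})+a_kl(z_k)+\tfrac{1+\mu A_{k-1}}2\|z_k-z_{k-1}\|^2\le A_{k-1}F_{k-1}+\Psi(z_k).$$

Strong convexity of $\Psi$ and of $f$ gives

$$\Psi(z_k)+\tfrac{1+\mu A_k}2\|z_k-y\|^2\le\Psi(y)\le a_kf(y)+\tfrac{1+\mu A_{k-1}}2\|z_{k-1}-y\|^2 .$$

Adding the two displays yields $V_k\le V_{k-1}$.

(ii) At integer times, (4) follows from $V_k\le V_0=\frac12\|u-y\|^2$. For $k=1$, the proof of (i) remains valid with any $a_1\in(0,1/L]$, which covers $s\in(0,1]$. On $[k-1,k]$ with $k\geq2$, the left side of (4) is convex in $s$ and the right side is affine. Moreover, $(p(s),F(s))$ is a convex combination of $(p_{k-1},F_{k-1})$ and $(p_k,F_k)$. The remaining claims follow by convexity of $K$ and $f$.

(iii) The case $s\le1$ is trivial. For $k\ge2$, the ratio $\rho=a_k/A_{k-1}$ satisfies

$$\rho^2=(1+\rho)\Big(\frac1{LA_{k-1}}+\frac1\kappa\Big)\le2(1+\rho),$$

so $\rho\le3$. Write $s=k-1+\lambda$ with $\lambda\in[0,1]$. Then

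$$A(s)(p(s)-u)=A_{k-1}(p_{k-1}-u)+a_k\lambda(z_k-u).$$

The point $p_{k-1}$ is a convex combination of $z_1,\dots,z_{k-1}$, so $\|p_{k-1}-u\|\le M(s)$. Also, $\lambda(z_k-u)=(z(s)-u)-(1-\lambda)(z_{k-1}-u)$ has norm at most $2M(s)$. Dividing by $A(s)\ge A_{k-1}$ proves the claim.

(iv) From $a_k^2\ge A_k/L$ we get $\sqrt{A_k}-\sqrt{A_{k-1}}\ge1/(2\sqrt L)$. From $a_k^2\ge A_{k-1}^2/\kappa$ we get $A_k\ge(1+\kappa^{-1/2})A_{k-1}\ge e^{1/(2\sqrt\kappa)}A_{k-1}$. Use the first bound for the first $\lceil n/2\rceil$ steps and the second for the rest. ∎

**The stopping rule.** Let $\tau$ be the first $s\in[0,n]$ with $M(s)\ge F(s)$, and let $\tau=n$ if there is none. Put

$$J=M(\tau),\qquad H=F(\tau),\qquad \sigma=\max\{s\le\tau:\|z(s)-u\|=J\}.$$

Since $M(0)=0\le F(0)$, continuity gives $M\le F$ on $[0,\tau]$. Hence

$$J\le H,\qquad J\le F(\sigma),\qquad\text{and either } H=J \text{ or } \tau=n.\tag{5}$$

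**The learner.** It keeps two points of $K$. The *base* $u_t$ moves slowly, and the actions stay close to it. The *scout* $w_t$ moves quickly and is never played. Fix

$$n=\max\{1,\lfloor N/2\rfloor\},\qquad\theta=\frac{\mu A_n}{1+\mu A_n},$$

$$C=3\kappa^{1/3}+\min\Big\{\frac1{\sqrt\theta},\Big(\frac{LD}\theta\Big)^{1/3}\Big\}+\frac D{A_n}.\tag{6}$$

> **Algorithm 1.** Set $u_0=w_0=x_0$. In round $t$:
>
> 1. *Base update.* Run (3) on $f_t$ from $u=u_{t-1}$, and compute $\tau$, $\sigma$, $J_t=J$ and $H_t=H$. Let $u^{(1)}$ be the point of the segment $[u,w_{t-1}]$ at distance $\min\{J_t/C,\|w_{t-1}-u\|\}$ from $u$. Set
> $$u^{(2)}=\tfrac12\big(u+z(\sigma)\big),\qquad u^{(3)}=z(\tau),\qquad u_t=\tfrac13\big(u^{(1)}+u^{(2)}+u^{(3)}\big).$$
> 2. *Scout update.* Run (3) on $f_t$ from $w_{t-1}$, and let $w_t$ be the final point $z_n$ of this run.
>
> In the immediate model, play the point $x_t=p(\tau)$ of step 1. In the delayed model, play $x_t=u_{t-1}$.

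For $N\ge2$ this uses $2n\le N$ queries. For $N=1$, in both models, the learner plays $x_t=u_{t-1}$ and tosses a fair coin to choose one of the two updates. The other point stays where it is.

### 3.2 Competitive Guarantees

**Theorem 1.** *Under (A1) and (A2), for every $N\ge1$, Algorithm 1 achieves*

$$\mathrm{CR}_N\lesssim\Gamma_N+\frac{LD}{N^2}e^{-N/(8\sqrt\kappa)}\qquad\text{and}\qquad\mathrm{CR}_N^{\rm del}\lesssim\Gamma_N+LD .$$

*Proof.* See Section 3.4. ∎

### 3.3 Discussion and consequences

**Role of the scout.** When $N\ll\sqrt\kappa$, one round reveals little about the minimizer of $f_t$. The scout accumulates information over many rounds, and Lemma 1 below shows that it stays close, on average, to every cheap trajectory. This is enough for it to replace the minimizer as a target for the base.

**Role of inertia.** The budget enters (6) only through $A_n$. Inertia makes $A_n$ of order at least $n^2/L$, whereas $n$ plain gradient steps accumulate a weight of $n/L$. Theorem 2 shows that no other use of the gradients does better.

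**Role of the square root.** If the comparator moves by a distance $m$, the squared distance in $V_k$ can increase by $2Dm$. Telescoping the energy itself therefore gives only the cube-root branch of $\Gamma_N$. Its square root is Lipschitz in the comparator, with no factor $D$. This gives the branch $\sqrt\kappa/N$, and a similar square root appears in [6].

**Early stopping.** The rule (5) ends the run once its displacement reaches the loss bound $F$. Without it, inertia could move the learner a long way to save a very small loss.

### 3.4 Proofs

Define

$$\alpha=\frac{A_n}{1+\mu A_n}=\frac\theta\mu,\qquad\psi(w,y)=\sqrt{\alpha^2+\|w-y\|^2},\qquad\varphi(\delta)=\min\{\mu\delta^2,\theta\delta\}.$$

We have not tried to optimize the numerical constants.

**Lemma 1.** *If a scout update for $f$ moves $w$ to $w^+$, then for every $y\in K$,*

$$\tfrac13\varphi(\|w-y\|)\le\psi(w,y)-\psi(w^+,y)+f(y).$$

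*Proof.* Let $\delta=\|w-y\|$. By Proposition 1(i) and $F_n\ge0$,

$$\|w^+-y\|^2\le(1-\theta)\delta^2+2\alpha f(y).$$

Add $\alpha^2$, take square roots, and use concavity:

$$\psi(w^+,y)\le\sqrt{\alpha^2+(1-\theta)\delta^2}+f(y)\le\psi(w,y)-\frac{\theta\delta^2}{2\sqrt{\alpha^2+\delta^2}}+f(y).$$

Since $2\sqrt{\alpha^2+\delta^2}\le3\max\{\alpha,\delta\}$, the fraction is at least $\varphi(\delta)/3$. ∎

**Lemma 2.** *In a base update, $\ell=J+2A(\sigma)$ satisfies $J\le\min\{\ell,L\ell^2\}$.*

*Proof.* Clearly $J\le\ell$. If $\sigma\ge1$, then $\ell^2\ge8JA(\sigma)\ge8J/L$, and we are done.

Suppose $\sigma<1$. The point $\Pi_K(u-\eta g)$ minimizes $\langle g,z\rangle+\|z-u\|^2/(2\eta)$ over $K$. Comparing two values of $\eta$ shows that its distance to $u$ is nondecreasing in $\eta$. Thus $\|z(s)-u\|$ is nondecreasing on $[0,1]$, and maximality of $\sigma$ forces $\tau=\sigma<1$. By (5), $f(z(\sigma))\le H=J$.

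Write $a=A(\sigma)$. Smoothness and (2) at the point $z(\sigma)$ give

$$J\le a\|\nabla f(u)\|\le a\big(\sqrt{2LJ}+LJ\big)\le\tfrac J2+La^2+LaJ .$$

Hence $J\le2La^2+2LaJ\le L\ell^2$. ∎

**Lemma 3.** *If a base update for $f$, with the scout at $w$, moves $u$ to $u^+$, then for every $y\in K$,*

$$\frac H{2C}+\frac{J^2}{16D}\le3\big(\|u-y\|-\|u^+-y\|\big)+5f(y)+7776\,\varphi(\|w-y\|).$$

*Proof.* Write $r=\|u-y\|$, $\delta=\|w-y\|$, $G=f(y)$ and $\Delta_i=\|u^{(i)}-y\|-r$. By convexity,

$$3(\|u^+-y\|-r)\le\Delta_1+\Delta_2+\Delta_3.$$

The triangle inequality gives $\Delta_1\le J/C$, $\Delta_2\le J/2$ and $\Delta_3\le J$. Also $C\ge3$ and $r,\delta,J\le D$. It suffices to prove

$$\Delta_3+\frac{H-J}{2C}\le2G,\tag{7}$$

$$\Delta_1+\Delta_2+\frac J{2C}+\frac{J^2}{16D}\le3G+7776\,\varphi(\delta).\tag{8}$$

*Step 1: proof of (7).* If $G>H/2$, the left side of (7) is at most $H\le2G$. Otherwise, (4) gives $\|z(\tau)-y\|^2\le r^2-A(\tau)H$. Using (5) and $C\ge D/A_n$,

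$$\Delta_3\le-\frac{A(\tau)H}{2D}\le-\frac{A_n(H-J)}{2D}\le-\frac{H-J}{2C}.$$

*Step 2: the half step.* If $J=0$, (8) is trivial. If $G>J/2$, its left side is at most $(\frac13+\frac12+\frac16+\frac1{16})J\le3G$. Assume from now on that $J>0$ and $G\le J/2$.

By (4) and (5), $\|z(\sigma)-y\|^2\le r^2-A(\sigma)J$. The parallelogram identity gives

$$\|u^{(2)}-y\|^2=\tfrac12r^2+\tfrac12\|z(\sigma)-y\|^2-\tfrac14J^2\le r^2-\tfrac14J\ell .$$

In particular $r\ge J/2$, and

$$\Delta_2\le-\frac{J\ell}{8r}\le-\frac{J\ell}{16r}-\frac{J^2}{16D}.$$

It remains to show that

$$\Delta_1+\frac J{2C}\le\frac{J\ell}{16r}+7776\,\varphi(\delta).\tag{9}$$

*Step 3: the step toward the scout.* The left side of (9) is at most $3J/(2C)$. We distinguish three cases.

(a) If $r\le C\ell/24$, then $J\ell/(16r)\ge3J/(2C)$, which proves (9).

(b) If $\delta\le r/3$, then $J/C\le2r/3\le\|w-u\|\le4r/3$. Hence $u^{(1)}=(1-\lambda)u+\lambda w$ with $\lambda\ge3J/(4Cr)$. So $\Delta_1\le-\lambda(r-\delta)\le-J/(2C)$, which proves (9).

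(c) In the remaining case, $\ell<72\delta/C$. Lemma 2 gives

$$\frac{3J}{2C}\le\frac32\cdot72^2\,\min\Big\{\frac\delta{C^2},\frac{L\delta^2}{C^3}\Big\}.$$

This minimum is at most $\mu\delta^2$, because $C^3\ge\kappa$. It is also at most $\theta\delta$, because (6) ensures that $C^2\ge1/\theta$ or $C^3\ge LD/\theta$. Since $\frac32\cdot72^2=7776$, (9) follows. ∎

*Proof of Theorem 1.* Let $(y_t)$ be an optimal trajectory and put $\delta_t=\|w_{t-1}-y_t\|$. Let $\mathcal S$ and $\mathcal B$ be the sets of rounds with a scout update and a base update, respectively.

**Step 1: telescoping.** Both $\psi(w,y)$ and $\|u-y\|$ are 1-Lipschitz in $y$, and both start at their minimum value. Summing Lemmas 1 and 3 therefore gives

$$\sum_{t\in\mathcal S}\varphi(\delta_t)\le3\,\mathrm{OPT},\qquad\sum_{t\in\mathcal B}\Big(\frac{H_t}{2C}+\frac{J_t^2}{16D}\Big)\le5\,\mathrm{OPT}+7776\sum_{t\in\mathcal B}\varphi(\delta_t).$$

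For $N\ge2$, both sets contain all rounds. For $N=1$, define $H_t$ and $J_t$ in every round as the values that a base update would produce. Then $H_t$, $J_t$ and $\delta_t$ are independent of the coin of round $t$. Each restricted sum thus has half the expectation of the full sum. In both cases,

$$\mathbb E\sum_tH_t\lesssim C\cdot\mathrm{OPT},\qquad\mathbb E\sum_tJ_t^2\lesssim D\cdot\mathrm{OPT}.\tag{10}$$

**Step 2: the cost.** Note that $\|u_t-u_{t-1}\|\le J_t\le H_t$.

Suppose first that the learner plays $p(\tau)$. Proposition 1 gives $f_t(x_t)\le H_t$ and $\|x_t-u_{t-1}\|\le7J_t$. Hence $\|x_t-x_{t-1}\|\le7J_t+8J_{t-1}$, with $J_0=0$. The cost is at most $16\sum_tH_t$, so the ratio is $\lesssim C$ by (10).

Suppose now that the learner plays $u=u_{t-1}$. With $p=p(\tau)$, smoothness and (2) give

$$f_t(u)\le2f_t(p)+L\|u-p\|^2\le2H_t+49LJ_t^2 .$$

The cost is at most $3\sum_tH_t+49L\sum_tJ_t^2$, so the ratio is $\lesssim C+LD$ by (10).

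**Step 3: the size of $C$.** We have $n\ge N/3$ and $n-1\ge(N-3)/2$. Proposition 1(iv) then gives

$$\frac D{A_n}\lesssim\frac{LD}{N^2}e^{-N/(8\sqrt\kappa)}.$$

If $\mu A_n\ge1$, then $1/\theta\le2$. Otherwise $1/\theta\le2/(\mu A_n)\lesssim\kappa/N^2$. In both cases,

$$C\lesssim\Gamma_N+\frac{LD}{N^2}e^{-N/(8\sqrt\kappa)}.$$

For $N=1$ the last term is of order $LD$, so the bound $C+LD$ also covers the immediate model. ∎

## 4. Lower Bounds

### 4.1 Optimality result

**Theorem 2.** *For all $N\ge1$, $\kappa\ge2$ and $L,D>0$,*

$$\mathrm{CR}_N\gtrsim\Gamma_N+\frac{LD}{N^2}e^{-8N/\sqrt\kappa}\qquad\text{and}\qquad\mathrm{CR}_N^{\rm del}\gtrsim\Gamma_N+LD .$$

The hard domain is a Euclidean ball of large dimension. The theorem also shows that the bound on the diameter cannot be dropped: for a fixed budget, the ratio tends to infinity with $D$.

The constants in the exponents of Theorems 1 and 2 differ. This changes the required budget only by a constant factor.

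**Corollary 1.** *There is an absolute constant $c$ with the following property. If $\kappa\ge2$ and $\gamma\ge c\kappa^{1/3}$, the least $N$ with $\mathrm{CR}_N\le\gamma$ is of order*

$$1+\min\Big\{\frac{\sqrt\kappa}{\gamma},\sqrt{\frac{\kappa LD}{\gamma^3}}\Big\}+\sqrt\kappa\,\log\Big(1+\sqrt{\frac{\mu D}{\gamma}}\Big).$$

*If $\gamma\ge c(\kappa^{1/3}+LD)$, the least $N$ with $\mathrm{CR}^{\rm del}_N\le\gamma$ is of the order of the sum of the first two terms.*

*Proof.* By Theorems 1 and 2, it is sufficient that each term of the ratio be at most a small constant times $\gamma$. It is necessary that each be at most a large constant times $\gamma$. Solving for $N$ in the minimum of $\Gamma_N$ gives the second term above.

For the exponential term, put $\nu=N/\sqrt\kappa$ and $X=\sqrt{\mu D/\gamma}$. Both conditions have the form $\nu e^{b\nu}\ge aX$, with absolute constants $a,b>0$. The threshold value of $\nu$ is asymptotic to $aX$ as $X\to0$, and to $b^{-1}\log X$ as $X\to\infty$. By continuity it is of order $\log(1+X)$ throughout. ∎

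The table gives the order of the budget needed to come within a constant factor of a learner with an unlimited budget.

| Range of $LD$ | Immediate model, ratio $O(\kappa^{1/3})$ | Delayed model, ratio $O(\kappa^{1/3}+LD)$ |
|---|---|---|
| $(0,1]$ | $1$ | $1$ |
| $[1,\kappa^{1/3}]$ | $\sqrt{LD}$ | $\sqrt{LD}$ |
| $[\kappa^{1/3},\kappa^{2/3}]$ | $\kappa^{1/6}$ | $1+\sqrt\kappa/(LD)$ |
| $[\kappa^{2/3},\kappa^{4/3}]$ | $\kappa^{-1/6}\sqrt{LD}$ | $1$ |
| $[\kappa^{4/3},\infty)$ | $\sqrt\kappa\log(1+LD\kappa^{-4/3})$ | $1$ |

### 4.2 Proofs

Throughout, $x_0=0$ and $K$ is the ball of radius $R=D/2$ centered at the origin.

The order $\kappa^{1/3}$ in the first lemma is due to [2], and the reduction to deterministic learners is due to [5]. We give a proof because we need the bound for prescribed $\mu$, $L$ and $D$.

**Lemma 4.** *We have $\mathrm{CR}_N\ge\kappa^{1/3}$, even for learners that see each loss in full.*

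*Proof.* By Jensen's inequality, replacing $x_t$ by its mean does not increase the expected cost. We may thus assume that $x_t$ is a deterministic function of $f_1,\dots,f_t$. Fix a small $\varepsilon>0$, and let $T=\lceil\varepsilon^{-3/2}\rceil$ and $d>2T$.

Set $v_0=0$. In round $t$, take a unit vector $e_t$ orthogonal to all $e_s$ and $x_s$ with $s<t$, and put

$$\beta_t=\sqrt{(\varepsilon^2-\|x_{t-1}-v_{t-1}\|^2)_+},\qquad v_t=v_{t-1}+\beta_te_t .$$

Then $\|v_t-x_{t-1}\|\ge\varepsilon$. Let $\nu_t$ be the unit vector along $v_t-x_{t-1}$, and present the loss

$$f_t(x)=\tfrac\mu2\|x-v_t\|^2+\tfrac{L-\mu}2\langle\nu_t,x-v_t\rangle^2 .$$

With $m_t=\|x_t-x_{t-1}\|$, we have

$$\langle\nu_t,x_t-v_t\rangle^2\ge(\varepsilon-m_t)_+^2\ge\varepsilon^2-2\varepsilon m_t.$$

It follows that $\beta_{t+1}^2\le2\varepsilon m_t$. It also follows that the learner pays at least $(1-L\varepsilon)B$, where $B=TL\varepsilon^2/2+\sum_tm_t$.

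We build a comparator backward in time. Let $\rho=\kappa^{1/3}\varepsilon$ and $y_T=v_T$. For $t=T,\dots,2$, let $y_{t-1}$ be the projection of $y_t$ onto the ball of radius $\rho$ around $v_{t-1}$. By induction, $y_t-v_t$ lies in the span of $\{e_s:s>t\}$ and has norm at most $\rho$. It is therefore orthogonal to $\nu_t$ and to $e_t$. Hence

$$f_t(y_t)\le\frac{\mu\rho^2}2=\kappa^{-1/3}\frac{L\varepsilon^2}2,$$

and, for $t\ge2$,

$$\|y_t-y_{t-1}\|\le\sqrt{\rho^2+\beta_t^2}-\rho\le\kappa^{-1/3}m_{t-1}.$$

Also $\|y_1\|\le2\rho$, and $\|y_t\|\le\sqrt T\varepsilon+\rho\le R$ for small $\varepsilon$. Thus $\mathrm{OPT}\le\kappa^{-1/3}B+2\rho$. Since $B\ge L\sqrt\varepsilon/2$, we have $\rho/B\to0$ as $\varepsilon\to0$, and the claim follows. ∎

The next lemma is the main construction. All losses vanish at one hidden point, and each round reveals only $N$ new coordinates of that point.

**Lemma 5.** *Let $T\ge1$, $c_1>\dots>c_{N+1}>0$ and $W\ge c_{N+1}$. Put $S=\sum_{k=1}^Nc_k^2$ and $g_k=c_k-c_{k+1}$. Suppose that $TS+W^2=R^2$ and*

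$$8\Big(\sum_{j=k+1}^Nc_j+\frac{R^2-S}{c_{N+1}}\Big)\le(\kappa-1)g_k\qquad(1\le k\le N).\tag{11}$$

*Then*

$$\mathrm{CR}_N\ge\frac{T\mu W^2}{16R},\tag{12}$$

*and, for every integer $m$ with $1\le m<T$,*

$$\mathrm{CR}_N\ge\frac{T-m}{64R}\min\Big\{LmS,\sqrt{\frac Sm}\Big\}.\tag{13}$$

*Proof.* **Step 1: the losses.** Let $I=TN+1$, and let $e_1,\dots,e_I$ be a uniformly random orthonormal family in $\mathbb R^d$. For $1\le k\le N$, write $e_{t,k}=e_{(t-1)N+k}$. Define

$$y=\sum_{t=1}^T\sum_{k=1}^Nc_ke_{t,k}+We_I,$$

so that $\|y\|=R$. Let $P_t$ be the orthogonal projector onto the span of $e_1,\dots,e_{tN}$, and let $v_t=y-P_ty$. The norm of $v_t$ is deterministic, and $c_{N+1}^2\le\|v_t\|^2\le R^2-S$ for $t\ge1$. Set

$$b_{t,k}=e_{t,k}-e_{t,k+1}\quad(k<N),\qquad b_{t,N}=e_{t,N}-c_{N+1}\frac{v_t}{\|v_t\|^2},$$

$$\omega_{t,k}=\sum_{j=k+1}^Nc_j+\frac{\|v_t\|^2}{c_{N+1}}\qquad(0\le k\le N).$$

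Then $\langle b_{t,k},y\rangle=g_k$, and summation by parts gives

$$\sum_{k=1}^N\omega_{t,k}b_{t,k}=\omega_{t,0}e_{t,1}-v_{t-1}.\tag{14}$$

Let $h(\xi)=\frac34-\xi+(\xi-\frac12)_+^2$. This function is convex and nonnegative, equals $(\xi-1)^2$ for $\xi\ge\frac12$, and has a 2-Lipschitz derivative. Define

$$f_t(x)=\frac\mu2\|x-y\|^2+\frac{L-\mu}2\|P_{t-1}(x-y)\|^2+\mu\sum_{k=1}^N\omega_{t,k}\,g_k\,h\Big(\frac{\langle b_{t,k},x\rangle}{g_k}\Big).$$

Each $f_t$ is nonnegative and $\mu$-strongly convex, and $f_t(y)=0$. Hence $\mathrm{OPT}\le R$.

We check smoothness. By (11), $2\mu\omega_{t,k}/g_k\le(L-\mu)/4$. The vectors $e_{t,1},\dots,e_{t,N},v_t/\|v_t\|$ are orthonormal and orthogonal to the range of $P_{t-1}$, and $c_{N+1}\le\|v_t\|$. So for every vector $\zeta$,

$$\sum_k\langle b_{t,k},\zeta\rangle^2\le4\|\zeta-P_{t-1}\zeta\|^2 .$$

The curvature of $f_t$ in the direction $\zeta$ is therefore at most

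$$\mu\|\zeta\|^2+(L-\mu)\|P_{t-1}\zeta\|^2+(L-\mu)\|\zeta-P_{t-1}\zeta\|^2=L\|\zeta\|^2.$$

Thus (A2) holds.

**Step 2: one coordinate per query.** Expanding $h$ and using (14), we obtain

$$
\begin{aligned}
f_t(x)={}&\frac\mu2\|x\|^2-\mu\langle P_{t-1}y+\omega_{t,0}e_{t,1},x\rangle+\frac{L-\mu}2\|P_{t-1}(x-y)\|^2\\
&+\mu\sum_{k=1}^N\frac{\omega_{t,k}}{g_k}\Big(\langle b_{t,k},x\rangle-\frac{g_k}2\Big)_+^2+\text{const},
\end{aligned}
$$

where the constant does not depend on $(e_i)$.

For $1\le j\le N$, let $f_{t,j}$ be this expression with the sum restricted to $k<j$. It depends only on $e_1,\dots,e_{(t-1)N+j}$. Fix $\varepsilon\in(0,c_{N+1}/2]$ with $\sqrt{2I}\,\varepsilon<\min_kg_k/2$. Suppose that $|\langle e_i,q\rangle|\le\varepsilon$ for all $i\ge(t-1)N+j$. Since $\|b_{t,k}\|\le\sqrt2$, all omitted terms then vanish near $q$. So $f_t=f_{t,j}$ near $q$.

Consider an auxiliary experiment in which the $j$-th query of round $t$ is answered according to $f_{t,j}$. There, the $i$-th query overall depends only on the seed and on $e_1,\dots,e_{i-1}$. Likewise, $x_t$ depends only on the seed and on $e_1,\dots,e_{tN}$.

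Take any of these points and condition on what it depends on. Each later vector of the family is then uniform on the unit sphere of a subspace of dimension at least $d-I$. Its squared inner product with the point has mean at most $R^2/(d-I)$. The number of such pairs does not depend on $d$. For large $d$, Markov's inequality and a union bound show that, with probability at least $1/2$, all these inner products are at most $\varepsilon$ in absolute value.

On this event, the real and auxiliary experiments coincide, by induction over the queries. In particular,

$$|\langle e_i,x_t-y\rangle|\ge\tfrac12\langle e_i,y\rangle\qquad\text{for all }0\le t\le T\text{ and }i>tN.\tag{15}$$

**Step 3: the cost.** Assume (15). Taking $i=I$ gives $f_t(x_t)\ge\mu W^2/8$ in every round. The cost is thus at least $T\mu W^2/8$.

Next let $m<t\le T$ and $Q=P_{t-1}-P_{t-m-1}$. By (15), $\|Q(x_{t-m-1}-y)\|\ge\frac12\sqrt{mS}$. If $\|Q(x_t-y)\|\ge\frac14\sqrt{mS}$, then $f_t(x_t)\ge LmS/32$. Otherwise $\|x_t-x_{t-m-1}\|\ge\frac14\sqrt{mS}$. In both cases,

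$$f_t(x_t)+\frac1{m+1}\sum_{s=t-m}^t\|x_s-x_{s-1}\|\ge\frac1{32}\min\Big\{LmS,\sqrt{\frac Sm}\Big\}.$$

When we sum over $t$, each move is counted at most $m+1$ times. The cost is therefore at least $T-m$ times the right side.

Both cost bounds hold with probability at least $1/2$ over the seed and $(e_i)$. Hence, for some fixed family $(e_i)$, the expected cost is at least half the larger bound. Dividing by $R\ge\mathrm{OPT}$ gives (12) and (13). ∎

*Proof of Theorem 2.* Lemma 4 supplies the term $\kappa^{1/3}$. For the other terms we distinguish two cases.

**Case 1: $\kappa\ge256N^2$.** Let $T=\lfloor\kappa/(128N^2)\rfloor$, so that $T\ge2$ and $T\asymp\kappa/N^2$. Take $c_k=\eta(2N+1-k)$ and $W^2=R^2/2$, with $\eta>0$ chosen so that $TS=R^2/2$. Then $g_k=\eta$, $c_{N+1}=N\eta\le W$ and $S\le4N^3\eta^2$.

Since $c_j\le c_j^2/c_{N+1}$, the left side of (11) is at most

$$\frac{8R^2}{N\eta}=\frac{16TS}{N\eta}\le64TN^2\eta\le(\kappa-1)\eta .$$

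So Lemma 5 applies. Inequality (12) gives $\mathrm{CR}_N\gtrsim T\mu D\asymp LD/N^2$. Inequality (13) gives

$$\mathrm{CR}_N\gtrsim\min\{LDm,\sqrt{T/m}\}\qquad(1\le m\le T/2).$$

Let $m_*=T^{1/3}(LD)^{-2/3}$, the real value at which both terms equal $(TLD)^{1/3}$.

- If $m_*<1$, the choice $m=1$ gives $\mathrm{CR}_N\gtrsim\sqrt T$.
- If $1\le m_*\le T/2$, the choice $m=\lfloor m_*\rfloor$ gives $\mathrm{CR}_N\gtrsim(TLD)^{1/3}$.
- If $m_*>T/2$, then $(TLD)^{1/3}<\sqrt2$, and Lemma 4 suffices.

Thus $\mathrm{CR}_N\gtrsim\min\{\sqrt T,(TLD)^{1/3}\}$, which has the order of the second term of $\Gamma_N$.

**Case 2: $\kappa<256N^2$.** The second term of $\Gamma_N$ is now at most 16, so only the exponential term remains. Take $T=1$, $\lambda=e^{-4/\sqrt\kappa}$, $c_k=\eta\lambda^{k-1}$ and $W^2=c_{N+1}^2/(1-\lambda)$. Choose $\eta>0$ so that $S+W^2=R^2$.

The left side of (11) equals $8\lambda c_k/(1-\lambda)$, and $g_k=(1-\lambda)c_k$. Condition (11) therefore holds, because

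$$\frac{(1-\lambda)^2}{\lambda}=4\sinh^2\frac2{\sqrt\kappa}\ge\frac{16}\kappa\ge\frac8{\kappa-1}.$$

Moreover,

$$R^2=\eta^2\Big(\sum_{k=0}^{N-1}\lambda^{2k}+\frac{\lambda^{2N}}{1-\lambda}\Big)\le\frac{\eta^2}{1-\lambda},$$

so $W^2\ge\lambda^{2N}R^2$. Since $\mu>L/(256N^2)$, inequality (12) gives

$$\mathrm{CR}_N\gtrsim\mu D\,e^{-8N/\sqrt\kappa}\gtrsim\frac{LD}{N^2}e^{-8N/\sqrt\kappa}.$$

**The delayed model.** We already have $\mathrm{CR}_N^{\rm del}\ge\mathrm{CR}_N\gtrsim\Gamma_N$. For the term $LD$, take a single round with $f_1(x)=\frac L2\|x\pm Re\|^2$, where $e$ is a unit vector. The action $x_1$ does not depend on the sign. For one of the two signs we therefore have $\mathbb Ef_1(x_1)\ge LR^2/2$, while $\mathrm{OPT}\le R$. Hence $\mathrm{CR}_N^{\rm del}\ge LD/4$. ∎
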